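\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Vdn}{V_{\mathrm{dn}}}
\newcommand{\Vup}{V_{\mathrm{up}}}

\title{A Short Proof of the Finite-Sample Deviation Bound\\
for Stable Autoregressive Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the deviation bound of Gonz\'alez and
Rojas for least squares estimation of Gaussian AR($n$) processes, and of the
covariance bound on which it rests. The main observation is that, under the
hypothesis of their theorem, the variance of the martingale that drives the
sample covariance is controlled by the very error we wish to bound. A single
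Chernoff bound then suffices. The original statements follow with their exact
constants. Their four-term failure probability is replaced by one smaller term,
which decays exponentially in the sample size $N$ rather than in $\sqrt N$.
\end{abstract}

\section{Introduction}
Least squares is the standard way to fit an autoregressive (AR) model, and one
would like to know how accurate it is on a data record of given length. The
difficulty is that the regressors are past outputs, so the sample covariance
matrix depends on the same noise that perturbs the estimate.

\citet{GR} gave an explicit answer for stationary Gaussian AR($n$) processes.
They placed the sample covariance between two deterministic matrices built from
Gramians of the process, and deduced a confidence interval for each linear
combination of the coefficients. Most of their work goes into the first step. It
uses three separate tail bounds, one of which needs a further concentration
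result for the energy of the output.

We show that the energy needs no analysis of its own. In short:
\begin{itemize}
\item we prove the covariance bound by one application of Markov's inequality,
using only Gaussian integrals and convexity, and obtain a smaller failure
probability;
\item from the same Gaussian integral we recover the deviation bound, for every
order, sample size and tolerance covered by the original statement.
\end{itemize}

Section~\ref{sec:prior} reviews earlier proofs and Section~\ref{sec:notation}
fixes notation. Section~\ref{sec:problem} states the bounds to be proved and
derives the identity we rely on. Both bounds are proved in
Section~\ref{sec:main}, apart from three moment estimates that are verified in
Section~\ref{sec:lemma}. Section~\ref{sec:discussion} compares the argument with
the original one.

\section{Relation to prior work}
\label{sec:prior}
Following \citet{SR}, \citet{GR} write a Lyapunov equation for the sample
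covariance, whose error consists of a boundary term, a $\chi^2$ term and a
martingale term. They bound the martingale by a lemma of \citet{Sim}. To control
its variance, they combine the weighted $\chi^2$ inequality of \citet{LM} with a
spectral bound for Toeplitz matrices. We keep the Lyapunov equation and replace
its probabilistic analysis. We also keep the passage from the covariance bound
to the parameter error, which comes from \citet[Theorem~1]{SR}. A recent form of
that step, which takes the covariance bound as an assumption, is
\citet[Corollary~3]{Simpson}.

A second route applies the Hanson--Wright inequality on a net of the sphere
\citep{JP,tutorial}. \citet{Ziemann} gives an elementary lower bound on the
smallest eigenvalue for causal Gaussian processes, also with a net. These
arguments apply to vector processes, but their failure probabilities have
prefactors exponential in the dimension, and as stated they do not give the
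bound of \citet{GR}. Our proof uses no net.

Several of our ingredients are known. Proposition~\ref{prop:mix} is the
fixed-time form of the method of mixtures \citep{PKL,APS}. The estimate we
extract from it in Section~\ref{sec:lemma} is a dimension-free martingale
inequality in the spirit of \citet{KS} and \citet{Pinelis}. Bounding a variance
by the quantity under study is the familiar self-bounding idea
\citep[Chap.~6]{BLM}. For a related martingale treatment of scalar quadratic
averages in continuous time, see \citet[Section~4.5]{Pepin}. Our contribution is
to notice that the positivity hypothesis of \citet{GR} supplies such a bound,
and that it allows all the error terms to be handled together.

\section{Notation}
\label{sec:notation}
For symmetric matrices, $P\preceq Q$ and $P\prec Q$ mean that $Q-P$ is positive
semidefinite and positive definite, respectively. We write $\|x\|_2$ for the
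Euclidean norm, $\|x\|_P^2:=x^\top Px$, and $I$ for the $n\times n$ identity.
Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$.

\section{Problem formulation and preliminary result}
\label{sec:problem}
Let $\{y_t\}$ be the stationary solution of
\begin{equation}
\label{eq:ar}
y_t=Y_{t-1}^\top\theta^0+e_t,\qquad Y_t:=[y_t\ \cdots\ y_{t-n+1}]^\top,
\end{equation}
where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables,
$\theta^0=[\theta_1\ \cdots\ \theta_n]^\top$, and all roots of
$p(z)=z^n-\theta_1z^{n-1}-\dots-\theta_n$ lie in the open unit disc. Let $F$ be
the $n\times n$ companion matrix with first row $(\theta^0)^\top$ and ones on
the subdiagonal, and let $b:=[1\ 0\ \cdots\ 0]^\top$. Then
\begin{equation}
\label{eq:ss}
Y_{t+1}=FY_t+be_{t+1}.
\end{equation}
The eigenvalues of $F$ are the roots of $p$, so we may define
\[
R:=\sum_{i=0}^\infty F^ibb^\top(F^\top)^i,\qquad
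G:=\sum_{i=0}^\infty F^i(F^\top)^i,\qquad \tau:=\tr R.
\]
By stationarity, $Y_t=\sum_{i\ge0}F^ibe_{t-i}\sim\mathcal N(0,\sigma^2R)$, and
hence $\tau=n\,\mathbb E\{y_1^2\}/\sigma^2$. Since $bb^\top\preceq I$ and
$R=FRF^\top+bb^\top$, we have
\begin{equation}
\label{eq:basic}
R\preceq G,\qquad \tau=\tr(FRF^\top)+1\ge1.
\end{equation}

Given data $y_1,\dots,y_N$ with $m:=N-n\ge1$, put
$Y:=[Y_n\ \cdots\ Y_{N-1}]^\top$, $E:=[e_{n+1}\ \cdots\ e_N]^\top$ and
\[
V:=Y^\top Y=\sum_{t=n}^{N-1}Y_tY_t^\top,\qquad
S:=Y^\top E=\sum_{t=n}^{N-1}Y_te_{t+1}.
\]
When $V\succ0$, the least squares estimate satisfies
$\hat\theta_N-\theta^0=V^{-1}S$. For $\epsilon>0$, let\footnote{\citet{GR}
define these matrices through an $(n+1)$-dimensional realization $(A,B)$ and the
projection $J=[I\ \ 0]$. The definitions agree because $JA=FJ$, $JB=b$ and
$JJ^\top=I$.}
\[
\Vdn:=m\sigma^2(R-\epsilon G),\qquad \Vup:=m\sigma^2(R+\epsilon G).
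\]
Suppose that $\Vdn\succ0$, and set $K:=\det(\Vup\Vdn^{-1}+I)^{1/2}$. The two
theorems of \citet{GR} state that, for every unit vector $w$,
\begin{gather}
\label{eq:GR1}
\mathbb P(\Vdn\preceq V\preceq\Vup)\ge1-\delta(\epsilon,N),\\
\label{eq:GR2}
\mathbb P\left(|w^\top(\hat\theta_N-\theta^0)|>
2\sigma\|\Vdn^{-1/2}w\|_2\sqrt{\log\frac{K}{\delta(\epsilon,N)}}\right)
\le2\delta(\epsilon,N),
\end{gather}
where
\begin{align}
\delta(\epsilon,N):={}&2\sqrt2\exp\left(-\frac{m\epsilon}{24\tau}\right)
+2\exp\left[-\frac m2\left(1+\frac\epsilon3-\sqrt{1+\frac{2\epsilon}3}\right)\right]
\notag\\
\label{eq:delta}
&+2\exp\left[-\frac{m\epsilon}{72(\|\theta^0\|_2+1)^2\tilde\beta}\right]
+2\exp(-\epsilon\sqrt N),\\
\tilde\beta:={}&\frac{(n+1)N}{m}\left[\frac{\tau}{n\epsilon}
+\frac{2M_\Phi(1+\epsilon^{-1/2})}{N^{1/4}}\right],\qquad
M_\Phi:=\max_{|z|=1}|p(z)|^{-2}.\notag
\end{align}
Our aim is to prove \eqref{eq:GR1} and \eqref{eq:GR2}. Dividing $y_t$ and $e_t$
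by $\sigma$ changes neither $\tau$, $K$, $\delta(\epsilon,N)$ nor the events in
question, so \emph{we take $\sigma=1$ in all proofs}. The following standard
identity is the only martingale fact we need.

\begin{proposition}
\label{prop:mix}
Let $\sigma=1$. For every deterministic $C\in\mathbb R^{n\times n}$, the
variable
\[
Z_C:=\det(I+CVC^\top)^{-1/2}
\exp\left(\tfrac12\|CS\|^2_{(I+CVC^\top)^{-1}}\right)
\]
has expectation one.
\end{proposition}

\begin{proof}
Fix $\lambda\in\mathbb R^n$. Given the noise up to time $t$, the factor
$\exp(\lambda^\top Y_te_{t+1}-\frac12(\lambda^\top Y_t)^2)$ has mean one. So the
product of these factors over $t=n,\dots,N-1$, which is
$\exp(\lambda^\top S-\frac12\lambda^\top V\lambda)$, has mean one. Now let
$\lambda=C^\top g$, with $g\sim\mathcal N(0,I)$ independent of the process. By
Tonelli's theorem we may integrate over $g$ first, and completing the square
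shows that this integral is $Z_C$.
\end{proof}

\section{Main results}
\label{sec:main}
We begin with the sample covariance in Theorem~\ref{thm:cov}, and turn to the
parameter error in Theorem~\ref{thm:dev}.

\begin{theorem}
\label{thm:cov}
For the process \eqref{eq:ar} and every $\epsilon>0$ such that $\Vdn\succ0$,
\[
\mathbb P(\Vdn\preceq V\preceq\Vup)\ge1-\delta_0,\qquad\text{where}\quad
\delta_0:=2\exp\left(-\frac{m\epsilon^2}{64\tau}\right).
\]
Moreover $\delta_0\le\delta(\epsilon,N)$, so \eqref{eq:GR1} holds.
\end{theorem}

\begin{proof}
The hypothesis says that $\epsilon G\prec R$. In particular $\epsilon<1$, by
\eqref{eq:basic}. Multiplying \eqref{eq:ss} by its transpose and summing over
$t=n,\dots,N-1$ gives $V=FVF^\top+m\,bb^\top+\Delta$, where
\[
\Delta:=FSb^\top+b(FS)^\top+(\|E\|_2^2-m)\,bb^\top+Y_nY_n^\top-Y_NY_N^\top.
\]
Iterating this equation, we get $V=mR+\sum_{i\ge0}F^i\Delta(F^\top)^i$. By the
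triangle inequality, $-DI\preceq\Delta\preceq DI$ with the scalar
\[
D:=2\|FS\|_2+\bigl|\|E\|_2^2-m\bigr|+\|Y_n\|_2^2+\|Y_N\|_2^2.
\]
Therefore, on every sample path,
\begin{equation}
\label{eq:path}
mR-DG\preceq V\preceq mR+DG,
\end{equation}
and it suffices to show that $\mathbb P(D>m\epsilon)\le\delta_0$.

The key step is to use \eqref{eq:path} on the failure event as well. If
$D>m\epsilon$, then both $mR$ and $DG$ are at most $(D/\epsilon)R$, so
$V\preceq(2D/\epsilon)R$. With \eqref{eq:basic}, this gives
\begin{equation}
\label{eq:self}
D>m\epsilon\quad\Longrightarrow\quad
\tr(FVF^\top)+m\le\frac{2D}{\epsilon}\bigl(\tr(FRF^\top)+1\bigr)
=\frac{2\tau D}{\epsilon}.
\end{equation}
The quantity $\tr(FVF^\top)+m$ acts as the variance of $D$, in the following
sense.

\begin{lemma}
\label{lem:mgf}
Let $\sigma=1$ and $0<h\le1/(8\tau)$. Then
$U:=hD-2h^2\bigl(\tr(FVF^\top)+m\bigr)$ satisfies $\mathbb E\{\exp(U/4)\}\le2$.
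\end{lemma}

The lemma is proved in Section~\ref{sec:lemma}. Take $h=\epsilon/(8\tau)$. If
$D>m\epsilon$, then \eqref{eq:self} yields
\[
U\ge hD-\frac{4h^2\tau D}{\epsilon}=\frac{hD}{2}>\frac{m\epsilon^2}{16\tau}.
\]
Markov's inequality for $\exp(U/4)$ now gives
$\mathbb P(D>m\epsilon)\le\delta_0$.

Finally, $\tilde\beta\ge\tau/\epsilon$, so the third term of \eqref{eq:delta}
alone is at least $2\exp(-m\epsilon^2/(72\tau))\ge\delta_0$.
\end{proof}

The deviation bound follows as in \citet{SR} and \citet{GR}. Since $N$ is fixed,
Proposition~\ref{prop:mix} can stand in for the time-uniform inequality used
there.

\begin{theorem}
\label{thm:dev}
Under the assumptions of Theorem~\ref{thm:cov}, for every $w\in\mathbb R^n$ and
$\eta\in(0,1)$,
\begin{equation}
\label{eq:dev}
\mathbb P\left(|w^\top(\hat\theta_N-\theta^0)|>
2\sigma\|\Vdn^{-1/2}w\|_2\sqrt{\log(K/\eta)}\right)\le\delta_0+\eta.
\end{equation}
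In particular, \eqref{eq:GR2} holds.
\end{theorem}

\begin{proof}
Take $C=\Vdn^{-1/2}$. By Theorem~\ref{thm:cov}, Proposition~\ref{prop:mix} and
Markov's inequality, with probability at least $1-\delta_0-\eta$ we have both
$\Vdn\preceq V\preceq\Vup$ and $Z_C\le1/\eta$. On this event
$\det(I+CVC^\top)\le K^2$ and $\Vdn+V\preceq2V$, so
\[
\|\hat\theta_N-\theta^0\|_{\Vdn}^2\le S^\top V^{-1}S
\le2S^\top(\Vdn+V)^{-1}S
=2\|CS\|^2_{(I+CVC^\top)^{-1}}\le4\log(K/\eta).
\]
The Cauchy--Schwarz inequality gives \eqref{eq:dev}. If $\delta(\epsilon,N)<1$,
we obtain \eqref{eq:GR2} by choosing $\eta=\delta(\epsilon,N)\ge\delta_0$.
Otherwise \eqref{eq:GR2} is vacuous.
\end{proof}

For an interval of asymptotically constant width, \citet{GR} obtain a failure
probability that is exponentially small in $\sqrt N$. Setting $\eta=\delta_0/2$
in \eqref{eq:dev} makes it exponentially small in $N$.

\begin{corollary}
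Fix $\epsilon>0$ with $\epsilon G\prec R$, so that $K$ does not depend on $N$.
For all $N>n$,
\[
\mathbb P\left(|w^\top(\hat\theta_N-\theta^0)|>
2\|w\|_{(R-\epsilon G)^{-1}}\sqrt{\frac{\epsilon^2}{64\tau}+\frac{\log K}{N-n}}\right)
\le3\exp\left(-\frac{(N-n)\epsilon^2}{64\tau}\right).
\]
\end{corollary}

\section{Proof of Lemma~\ref{lem:mgf}}
\label{sec:lemma}
Write $U/4=\frac12U_1+\frac14U_2+\frac14U_3$, where
\begin{align*}
U_1&:=h\|FS\|_2-h^2\tr(FVF^\top),\\
U_2&:=h\bigl|\|E\|_2^2-m\bigr|-2h^2m,\\
U_3&:=h\bigl(\|Y_n\|_2^2+\|Y_N\|_2^2\bigr).
\end{align*}
By convexity of the exponential, it is enough to check that
$\mathbb E\{\exp U_i\}\le2$ for each $i$.

For $U_1$, put $C=hF$, $a=\|CS\|_2$ and $T=\tr(CVC^\top)$. Then
$I+CVC^\top\preceq(1+T)I$ and $\log\det(I+CVC^\top)\le T$, so
\[
\log Z_C\ge\frac{a^2}{2(1+T)}-\frac T2\ge a-\frac{1+T}{2}-\frac T2=U_1-\frac12,
\]
where the second step is $(a-1-T)^2\ge0$. Proposition~\ref{prop:mix} gives
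$\mathbb E\{\exp U_1\}\le\exp(1/2)<2$.

For $U_2$, recall that a variable $\xi\sim\mathcal N(0,1)$ satisfies
\begin{equation}
\label{eq:chi}
\mathbb E\{\exp(u\xi^2)\}=(1-2u)^{-1/2}\le\exp(u+2u^2),\qquad|u|\le1/4,
\end{equation}
because $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. As $h\le1/8$ and the entries of
$E$ are independent, each of the two variables
$\exp(\pm h(\|E\|_2^2-m)-2h^2m)$ has mean at most one. Their sum dominates
$\exp U_2$.

Lastly, $U_3$ is the average of $2n$ variables of the form $2nhy_t^2$. Each is
distributed as $2h\tau\xi^2$, and $2h\tau\le1/4$. Convexity and the equality in
\eqref{eq:chi} give
$\mathbb E\{\exp U_3\}\le\mathbb E\{\exp(\xi^2/4)\}=\sqrt2$. \qed

\section{Discussion and conclusions}
\label{sec:discussion}
We have proved both theorems of \citet{GR} without quoting any concentration
inequality other than Markov's. The saving comes from the hypothesis
$\Vdn\succ0$. The original proof needs it only to invert matrices in the last
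step, whereas here it also yields the variance bound \eqref{eq:self}. This
removes the truncation of the martingale variance, the Laurent--Massart
inequalities and the Toeplitz eigenvalue bound. The quantities $\tilde\beta$,
$M_\Phi$ and $\exp(-\epsilon\sqrt N)$ disappear with them, and $\delta_0$
depends on the coefficients only through $\tau=n\,\mathbb E\{y_1^2\}/\sigma^2$.

The argument also avoids two steps that are incomplete in the arXiv version of
\citet{GR}. Its Section~6 bounds the quadratic form of the martingale term at a
fixed unit vector, while the event in question involves the supremum over all
unit vectors. Its Appendix~A uses $\|Ax\|_2\le\|x\|_2$, which fails for
$x=[(\theta^0)^\top\ 0]^\top$ whenever $\theta^0\ne0$. Theorems~\ref{thm:cov}
and~\ref{thm:dev} confirm that \eqref{eq:GR1} and \eqref{eq:GR2} nevertheless
hold as stated. We have not tried to optimize the constant $64$, or to relax the
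assumptions of stationarity and Gaussian noise.

\end{document}
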